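# Isolated points and magic numbers: connectivity of determinantal point processes with convolution kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the random geometric graph on a determinantal point process in $\mathbb R^d$, $d\ge2$, whose kernel is a convolution with spectral density $f$. Points are observed in a growing ball, and paths may leave it. For independent points, Penrose showed that the connectivity threshold equals the largest nearest neighbor distance with high probability. We prove that this remains true if $1-f(k)\ge c\min(1,|k|^\alpha)$ with $\alpha<d(d+2)$, and that this exponent is sharp. If $1-f(k)$ is comparable to $\min(1,|k|^\alpha)$ and $d(d+2\ell)<\alpha<d(d+2\ell+2)$ for an integer $\ell\ge1$, then with high probability the last finite component has exactly $\binom{\ell+d}{d}$ points. In the plane these numbers are $3,6,10,\dots$ In this regime we also find the limit shape of the component and prove a Gumbel law for the threshold. If $f$ has compact support and equals one on a ball, the two thresholds differ already at first order.

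*Keywords:* connectivity threshold, determinantal process, nearest neighbor distance, Palm calculus, Poisson approximation, Szegő condition.

## 1. Introduction

Determinantal point processes (DPPs) are a standard model for repulsive point patterns in spatial statistics [4] and for the nodes of wireless networks [8]. A basic question about such a network is how large the connection radius must be to link all nodes. The radius must at least reach the largest nearest neighbor distance. For independent uniform points in dimension $d\ge2$, Penrose [11, 12] proved that this is enough with high probability: the last obstruction to connectivity is a single isolated point. See [13] for recent refinements.

Otto [10] began the study of Poisson approximation for geometric functionals of DPPs. He treated monotone scores and rapidly decaying kernels, and found that the largest nearest neighbor ball of the Ginibre process grows more slowly than for independent points. Lopatto and Otto [5] and Moreillon [9] obtained the size and the fluctuations of the corresponding gap for Ginibre matrices. These works concern isolated points. They leave open whether isolated points govern connectivity when the points repel each other.

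In this article we take up this question for DPPs whose kernel is a convolution with spectral density $f:\mathbb R^d\to[0,1]$. The answer depends on how closely $f$ approaches its maximal value $1$. The main contributions are the following.

(i) The largest nearest neighbor ball has volume of order $\log n$, as for independent points, exactly when $\log(1-f)$ is integrable. In that case it obeys a Gumbel law and gives the connectivity threshold to first order.

(ii) Penrose's theorem holds if $1-f(k)\ge c\min(1,|k|^\alpha)$ with $\alpha<d(d+2)$. No decay rate of the kernel is needed.

(iii) If $1-f(k)\asymp\min(1,|k|^\alpha)$ with $\alpha\ge d(d+2)$, Penrose's theorem fails. As $\alpha$ passes $d(d+2\ell)$, the size of the last finite component jumps from $\binom{\ell-1+d}{d}$ to $\binom{\ell+d}{d}$. Between these transitions the component has an explicit limit shape.

(iv) If $f$ has compact support and equals $1$ on a ball, as for the free Fermi gas, then with high probability the two thresholds differ at least by a fixed factor larger than one.

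Thus strong repulsion makes the last component a tight cluster. The mechanism is as follows. A cluster at the center of a hole of radius $v$ must have diameter of order $v^{1-d}$, since a wider cluster enlarges the hole by an unbounded volume. On the other hand, the hole attracts particles. It offers one mode for each monomial, and each mode takes at most one particle. Filling a mode of degree $j$ multiplies the intensity of the cluster by about $v^{\alpha-d(d+2j)}$. Hence whole shells of monomials are filled at once. We borrow the term *magic numbers* from the shell model of physics.

Section 2 states the results. Section 3 develops Palm formulas, estimates for void probabilities and a Poisson approximation. Theorem 1 is proved in Section 4, Theorems 2 and 3 in Section 5, and Theorem 4 in Section 6.

## 2. Model and main results

Let $d\ge2$. We write $B_r(x)$ for the closed ball, $B_r:=B_r(0)$, $|\cdot|$ for Lebesgue measure and $\kappa_d:=|B_1|$. The positive constants $c,C$ may change from line to line. "With high probability" means with probability tending to one as $n\to\infty$.

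Let $f:\mathbb R^d\to[0,1]$ be integrable with positive integral. Throughout, $\xi$ is the stationary DPP with kernel
$$K(x,y)=(2\pi)^{-d}\int f(k)e^{ik\cdot(x-y)}\,dk,$$
which means that its correlation functions are $\det(K(x_i,x_j))_{i,j}$; see [14, 15]. Its intensity and its *Szegő constant* are
$$\rho:=(2\pi)^{-d}\int f\,dk,\qquad \sigma:=(2\pi)^{-d}\int\log\frac1{1-f}\,dk\in(\rho,\infty].$$

Let $G_v$ be the graph on $\xi$ that joins points at distance at most $v$. The largest nearest neighbor distance and the connectivity threshold in $B_n$ are
$$M_n:=\max_{x\in\xi\cap B_n}\operatorname{dist}(x,\xi\setminus\{x\}),\qquad R_n:=\inf\{v:\text{no finite component of }G_v\text{ meets }B_n\}.$$
Clearly $M_n\le R_n$. As in [10], points outside the window are available, so there are no boundary effects. For large $v$ the infinite component is unique (see the proof of Lemma 9).

Suppose that one and the same set is the only finite component of $G_v$ meeting $B_n$, for all $v<R_n$ close to $R_n$. We then call it the *last component* $X_n$. Otherwise we put $X_n:=\emptyset$.

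For a finite nonempty set $X\subset\xi$, let $z(X)$ be its lexicographically smallest point and let $g(X):=\operatorname{dist}(X,\xi\setminus X)$. We call $X$ an *island* if $\operatorname{diam}X\le1<g(X)$. For $v\ge1$, an island is a component of $G_v$ exactly when $g(X)>v$. If $\sigma<\infty$, put
$$\Psi_n[v]:=\sum_{X\text{ island}}\delta_{\left(z(X)/n,\ \sigma\kappa_d(g(X)^d-v^d)\right)},$$
and let $\Psi_n^1[v]$ be the same sum over islands with one point. These are point processes on $\mathbb R^d\times(-\infty,\infty]$. Let $\Pi$ be a Poisson process with intensity measure $\kappa_d^{-1}dz\,e^{-x}dx$.

**Theorem 1.** *(a) For every $f$, both $\kappa_dM_n^d/\log n$ and $\kappa_dR_n^d/\log n$ converge in probability to $d/\sigma$, where $d/\infty:=0$.*

*(b) If $\sigma<\infty$, there is a sequence $(u_n)$ with $\sigma\kappa_du_n^d\sim d\log n$ such that $\Psi_n^1[u_n]\to\Pi$ in distribution. In particular,*
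$$\mathbb P\big(\sigma\kappa_d(M_n^d-u_n^d)\le x\big)\to\exp(-e^{-x}),\qquad x\in\mathbb R.$$

To decide whether $R_n=M_n$, we consider for $\alpha>0$ the conditions
$$1-f(k)\ge c\min(1,|k|^\alpha),\qquad k\in\mathbb R^d,\tag{1}$$
$$1-f(k)\le C|k|^\alpha,\qquad k\in\mathbb R^d.\tag{2}$$
Condition (1) implies $\sigma<\infty$.

**Theorem 2.** *If (1) holds with $\alpha<d(d+2)$, then $\mathbb P(R_n=M_n)\to1$.*

Let $N_j:=\binom{j+d}{d}$, the number of monomials of degree at most $j$ in $d$ variables. The next theorem is our main result.

**Theorem 3.** *Assume (1) and (2) with the same $\alpha\ge d(d+2)$. Let $\ell\ge1$ be the integer with $d(d+2\ell)\le\alpha<d(d+2\ell+2)$, and put*
$$\gamma:=\sum_{j=1}^{\ell}(N_j-N_{j-1})\big(\alpha-d(d+2j)\big).$$

*(a) There is a sequence $(v_n)$ with $\sigma\kappa_dv_n^d\sim d\log n$ such that $\Psi_n[v_n]\to\Pi$ in distribution and*
$$\mathbb P\big(\sigma\kappa_d(R_n^d-v_n^d)\le x\big)\to\exp(-e^{-x}),\qquad x\in\mathbb R.$$

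*(b) If $\alpha>d(d+2\ell)$, then $\mathbb P(\#X_n=N_\ell)\to1$. Modulo translations, $v_n^{d-1}X_n$ converges in distribution to $\{y_1,\dots,y_{N_\ell}\}$, where $y_1=0$ and $(y_2,\dots,y_{N_\ell})$ has density proportional to*
$$\Big(\det\big(y_i^\beta\big)_{i\le N_\ell,\,|\beta|\le\ell}\Big)^2\exp\Big(-\sigma\int_{S^{d-1}}\max_i\,(y_i\cdot\theta)\,d\theta\Big).\tag{3}$$

*(c) If $\alpha=d(d+2\ell)$, then $N_{\ell-1}\le\#X_n\le N_\ell$ with high probability, and $\liminf_n\mathbb P(\#X_n=m)>0$ for every $m$ in this range.*

*(d) In probability,*
$$\frac{\sigma\kappa_d(R_n^d-M_n^d)}{\log\log n}\to\frac\gamma d.$$
*The probability $\mathbb P(R_n=M_n)$ tends to $0$ if $\alpha>d(d+2)$. If $\alpha=d(d+2)$, it stays bounded away from $0$ and $1$ for large $n$.*

The last theorem may be viewed as the case $\alpha=\infty$.

**Theorem 4.** *If $f$ has compact support and equals $1$ on some ball, there is $c>0$ such that $\mathbb P(R_n\ge(1+c)M_n)\to1$.*

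**Remark 5.** (i) Theorem 2 applies whenever $\sup f<1$. It also applies whenever $K\ge0$, since then
$$1-f(k)\ge\int K(x,0)(1-\cos k\cdot x)\,dx\ge c\min(1,|k|^2).$$
So it covers the Gaussian, Whittle–Matérn and Cauchy models of [4] at all admissible intensities.

(ii) The power exponential spectral model of [4] at maximal intensity has, up to scaling, $f(k)=e^{-|k|^\alpha}$. It exhibits all the transitions of Theorem 3. In the plane we obtain:

| $\alpha$ | $(0,8)$ | $(8,12)$ | $(12,16)$ | $(16,20)$ | $\dots$ |
|---|---|---|---|---|---|
| $\#X_n$ | 1 | 3 | 6 | 10 | $\dots$ |

For $8<\alpha<12$, the limit (3) is a random triangle with density proportional to $\text{area}^2\cdot e^{-\sigma\cdot\text{perimeter}}$.

(iii) The sequences $u_n$ and $v_n$ are defined through intensities, as is the radius in [10]. We give no rates of convergence. The Ginibre kernel is not a convolution kernel and is not covered here.

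## 3. Preliminaries

### 3.1. Palm calculus and void probabilities

All sets $U$ below are bounded Borel sets. Let $K_U$ be the operator with kernel $K$ on $L^2(U)$, and let
$$Q(U):=\mathbb P(\xi\cap U=\emptyset)=\det(1-K_U).$$

We work in $\mathcal H:=L^2(\mathbb R^d,(2\pi)^{-d}dk)$, with inner product linear in the second argument. Put $e_x(k):=\sqrt{f(k)}\,e^{-ik\cdot x}$, so that $K(x,y)=\langle e_x,e_y\rangle$. Define
$$T_Uh:=\int_U\langle e_x,h\rangle\,e_x\,dx.$$
This operator has trace $\rho|U|$ and the same nonzero spectrum as $K_U$. If $\varphi(x):=\langle e_x,h\rangle$, Plancherel's theorem gives
$$\langle h,(1-T_U)h\rangle=\langle h,(1-f)h\rangle+\int_{U^c}|\varphi|^2.\tag{4}$$

We have $\|T_U\|<1$. Indeed, an eigenfunction of $K_U$ with eigenvalue $1$ would have an analytic Fourier transform vanishing outside $\{f=1\}$, a set of finite measure. We can therefore define
$$L_U(x,y):=\langle e_x,(1-T_U)^{-1}e_y\rangle=K(x,y)+\langle K(\cdot,x),(1-K_U)^{-1}K(\cdot,y)\rangle_{L^2(U)}.\tag{5}$$
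This kernel is continuous, covariant under translations, and increasing in $U$ in the order of positive definite kernels (compare [2]). In particular $L_U\ge K$. We write $L_U[X]$ for the matrix $(L_U(x,y))_{x,y\in X}$, and $L_U|_A$ for the integral operator on $L^2(A)$.

For disjoint $U$ and $A$ we have $T_{U\cup A}=T_U+T_A$. Hence
$$\frac{Q(U\cup A)}{Q(U)}=\det(1-L_U|_A)=\frac1{\det(1+L_{U\cup A}|_A)},\tag{6}$$
and consequently
$$Q(U\cup A)\le Q(U)Q(A)\le Q(U)e^{-\rho|A|}.\tag{7}$$

The reduced Palm process at a finite set $X$ is determinantal with kernel $\langle e_y,(1-P)e_z\rangle$, where $P$ projects onto the span of $(e_x)_{x\in X}$; see [14]. Its void probability on $U$ is $\det(1-(1-P)T_U(1-P))$. By Jacobi's identity for complementary minors, the product of this probability and the correlation function at $X$ equals
$$Q(U)\det L_U[X].\tag{8}$$

Let $X^v:=\bigcup_{x\in X}B_v(x)$. For a translation invariant measurable class $\mathcal C$ of finite sets, let $\lambda(v;\mathcal C)$ be the intensity of the points $z(X)$, where $X\in\mathcal C$ runs through the components of $G_v$. Writing $X=\{0,x_2,\dots,x_m\}$, we obtain from (8) that
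$$\lambda(v;\mathcal C)=\sum_{m\ge1}\frac1{m!}\int \mathbf 1\{X\in\mathcal C,\ X\text{ is connected at distance }v\}\,Q(X^v)\det L_{X^v}[X]\,dx_2\cdots dx_m.\tag{9}$$
We write $\lambda(v)$ when $\mathcal C$ contains all finite sets, and $\lambda_m(v)$ for the $m$-point sets of diameter at most $1$. Thus
$$\lambda_1(v)=Q(B_v)L_{B_v}(0,0).$$

We need two resolvent bounds. A unit vector $\psi\in L^2(U)$ satisfies $|\hat\psi|^2\le|U|$. Therefore $1-\|K_U\|\ge\eta/2$ whenever $|\{1-f<\eta\}|\le(2\pi)^d/(2|U|)$. If $\sigma<\infty$, then $|\{1-f<e^{-s}\}|=o(1/s)$, and so
$$\|(1-T_U)^{-1}\|\le e^{o(|U|)}\qquad\text{uniformly as }|U|\to\infty.\tag{10}$$
Under (1), the same argument gives $1-T_U\ge cv^{-\alpha}$ for $U\subset B_{2v}$ and $v\ge1$. Also $1-T_U\ge1-f$ by (4). Averaging these two inequalities and inverting yields
$$(1-T_U)^{-1}\le w_v,\qquad w_v(k):=\frac{C}{\min(1,|k|^\alpha)+v^{-\alpha}},\qquad U\subset B_{2v},\tag{11}$$
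where $w_v$ acts by multiplication.

### 3.2. The cost of enlarging a hole

Put $h_r(\theta):=L_{B_r}(r\theta,r\theta)=L_{B_r(-r\theta)}(0,0)$ for $\theta\in S^{d-1}$. This is continuous in $\theta$ and increasing in $r$. Part (a) of the next lemma is Szegő's limit theorem. Part (b) is a continuum analogue of the half-space prediction formula of Helson and Lowdenslager [3]; see [7] for the role of such formulas for lattice DPPs.

**Lemma 6.** *(a) We have $Q(U)\ge e^{-\sigma|U|}$ for all $U$, and $-\log Q(W)/|W|\to\sigma$ along cubes $W$ with side length tending to infinity.*

*(b) We have $-\log Q(B_r)=\int_0^rs^{d-1}\int_{S^{d-1}}h_s(\theta)\,d\theta\,ds$. Moreover $h_r(\theta)\uparrow\sigma$, uniformly in $\theta$ if $\sigma<\infty$.*

*Proof.* (a) Let $\psi$ be a unit eigenvector of $K_U$ with eigenvalue $\mu$. Its spectral measure for $K$ lives on $[0,1]$, with mean $\mu$ and variance $\|\mathbf 1_{U^c}K\psi\|^2$. Hence
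$$0\le\langle\psi,K^j\psi\rangle-\mu^j\le j^2\|\mathbf 1_{U^c}K\psi\|^2.$$
Summing over an eigenbasis gives
$$0\le|U|(2\pi)^{-d}\int f^j-\operatorname{tr}K_U^j\le j^2\int_U\int_{U^c}|K|^2.$$
Along cubes the right-hand side is $o(|U|)$, since $\int|K(0,y)|^2dy\le\rho$. Now use $-\log Q(U)=\sum_j\operatorname{tr}K_U^j/j$.

(b) The resolvent identity gives, for $U'\subset U''\subset U$,
$$0\le L_{U''}(y,y)-L_{U'}(y,y)\le\rho^2\|(1-T_U)^{-1}\|^2\,|U''\setminus U'|.\tag{12}$$
By (6), $\log(Q(U')/Q(U''))$ lies between the integrals of $L_{U'}(y,y)$ and $L_{U''}(y,y)$ over $U''\setminus U'$. Cut $U$ into thin slices along the level sets of $\tau(y)=|y|$ or $\tau(y)=y\cdot\theta$. In the limit we obtain
$$-\log Q(U)=\int_UL_{U\cap\{\tau<\tau(y)\}}(y,y)\,dy.$$
The first choice of $\tau$ gives the formula for balls.

Take the second choice, with $U$ a large cube. The balls $B_r(-r\theta)$ exhaust the half-space $\{z\cdot\theta<0\}$, so by (12) the integrand is at most $\sup_rh_r(\theta)$. It is at least $h_r(\theta)$ if $y$ has distance more than $2r$ from $\partial U$. Hence $\sup_rh_r(\theta)=\sigma$ by (a). Uniformity follows from Dini's theorem. ∎

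If $\sigma<\infty$, filling with large cubes and using (7) gives
$$Q(U)\le\exp(-\sigma|U|+o(v^d))\tag{13}$$
uniformly over unions $U$ of a bounded number of disjoint convex sets of diameter at most $2v$.

**Lemma 7.** *Let $\sigma<\infty$ and fix $a>0$. As $v\to\infty$, uniformly over $B_v\subset U\subset B_{v+av^{1-d}}$,*
$$Q(U)=Q(B_v)\,e^{-\sigma|U\setminus B_v|+o(1)},\qquad L_{B_v}\le L_U\le(1+o(1))L_{B_v}.$$

*Proof.* The shell $S:=B_{v+av^{1-d}}\setminus B_v$ has bounded volume and vanishing thickness. Fix $\eta>0$, and choose $r$ with $h_r\ge\sigma-\eta$. For $y\in S$ put $\theta:=y/|y|$ and $W:=B_r((v-r)\theta)\subset B_v$. By continuity of $L_{B_r}$, for large $v$,
$$\sigma-2\eta\le L_W(y,y)\le L_{B_v}(y,y)\le h_{|y|}(\theta)\le\sigma.$$
Since $L_{B_v}-L_W$ is positive definite, it follows that
$$|L_{B_v}(y,z)-L_W(y,z)|^2\le2\eta\sigma,\qquad z\in S.$$
By the Riemann–Lebesgue lemma, $L_W(y,z)\to0$ as $|y-z|\to\infty$. This is uniform, because the vectors $(1-T_{B_r})^{-1}e_x$ with $|x|\le r+1$ form a compact set. For fixed $D$ we also have $\sup_y|S\cap B_D(y)|\to0$.

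As $\eta$ is arbitrary, the Hilbert–Schmidt norm of $L_{B_v}|_S$ tends to $0$, while its diagonal tends to $\sigma$ uniformly. The first claim now follows from (6). For the second, note that $T_S\le\|L_{B_v}|_S\|\,(1-T_{B_v})$, so that $1-T_U\ge(1-o(1))(1-T_{B_v})$. ∎

Applying the lemma in steps of bounded volume gives
$$\log\frac{\lambda_1(v')}{\lambda_1(v)}=-\sigma\kappa_d(v'^d-v^d)+o\big(1+|v'^d-v^d|\big),\qquad v,v'\to\infty.\tag{14}$$
In particular, $\log\lambda_1(v)\sim-\sigma\kappa_dv^d$.

### 3.3. Poisson process approximation

Being a component of a given size is not a monotone property, and $K$ may decay slowly. We therefore use factorial moments in place of the couplings of [10].

**Proposition 8.** *Let $\sigma<\infty$ and fix $r,m_0\in\mathbb N$. For $i\le r$, let $A_i$ be a bounded Borel set, and let $\mathcal C_{n,i}$ be a translation invariant class of sets with at most $m_0$ points and diameter at most $1$. Suppose that $\sigma\kappa_dv_{n,i}^d\sim d\log n$. Then the expected number of $r$-tuples of distinct islands $Y_i\in\mathcal C_{n,i}$ with $g(Y_i)>v_{n,i}$ and $z(Y_i)\in nA_i$ equals*
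$$\prod_{i=1}^rn^d|A_i|\,\lambda(v_{n,i};\mathcal C_{n,i})+o(1).$$

*Proof.* Put $U_i:=Y_i^{v_{n,i}}$, $U:=\bigcup_iU_i$, $Y:=\bigcup_iY_i$ and $v:=\min_iv_{n,i}$. By (8), we have to compare the integrals of
$$Q(U)\det L_U[Y]\prod_{i\ne j}\mathbf 1\{\operatorname{dist}(Y_i,Y_j)>v_{n,i}\}\qquad\text{and}\qquad\prod_iQ(U_i)\det L_{U_i}[Y_i].\tag{15}$$
The shapes of the $Y_i$ range over a set of bounded measure. We fix the shapes and integrate over the translations, with estimates uniform in the shapes. Since $|U|=O(\log n)$, all resolvent norms and matrix entries are at most $n^{o(1)}$ by (10). Moreover $Q(U_i)\le n^{-d+o(1)}$ by (13).

Let $\nu_i$ be Lebesgue measure on $U_i$ plus counting measure on $Y_i$, and let $\varepsilon:=1/(4r)$. Call a pair $i\ne j$ *bad* if
$$|z(Y_i)-z(Y_j)|\le3v\qquad\text{or}\qquad\iint|K|^2\,d\nu_i\,d\nu_j>n^{-2\varepsilon}.$$
Integrating the double integral over the relative translation gives at most $\rho\,\nu_i(\mathbb R^d)\nu_j(\mathbb R^d)$. So the bad relative translations have volume at most $n^{2\varepsilon+o(1)}$.

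Suppose first that no pair is bad. Then the $U_i$ are disjoint, and $K_U=\bigoplus_iK_{U_i}+E$ with $\|E\|_{HS}\le rn^{-\varepsilon}$. Let $D:=\bigoplus_i(1-K_{U_i})^{-1}$. Since $\operatorname{tr}(DE)=0$,
$$Q(U)\Big/\prod_iQ(U_i)=\det(1-DE)=1+O(n^{-2\varepsilon+o(1)}).$$
For $x\in Y_i$ and $y\in Y_j$, the second formula in (5) and the resolvent identity give
$$L_U(x,y)=\mathbf 1\{i=j\}L_{U_i}(x,y)+O(n^{-\varepsilon+o(1)}).$$
Thus the two expressions in (15) differ by at most $n^{-dr-\varepsilon+o(1)}$, which integrates to $o(1)$.

Otherwise, the graph of bad pairs has $s<r$ components. For given $s$, the corresponding translations have volume at most $n^{ds+2\varepsilon r+o(1)}$. Where the first expression in (15) is nonzero, $U$ contains $s$ balls and one half-ball of radius $v$, all disjoint. Indeed, some component supplies two balls with centers more than $v$ apart. By (13), both expressions in (15) are at most $n^{-d(s+1/2)+o(1)}$. Since $2\varepsilon r<d/2$, their integrals tend to zero. ∎

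Taking differences in the radii, the proposition gives the factorial moments of $\Psi_n$, restricted to islands of bounded size, on products of boxes. It does so also when the islands are marked by their size or shape. Hence, whenever the intensity measures converge, the method of moments yields a Poisson limit.

## 4. Proof of Theorem 1

We first exclude large components. The geometric arguments are adapted from [11, 12].

**Lemma 9.** *(a) For each $\sigma'<\sigma\le\infty$ and all large $v$, the probability that $[0,1]^d$ meets a finite component of $G_v$ is at most $e^{-\sigma'|B_v|}$.*

*(b) Let $\sigma<\infty$ and $\varepsilon>0$. There is $c>0$ such that, for large $v$, the probability that $[0,1]^d$ meets a finite component of diameter at least $\varepsilon v$ is at most $e^{-cv^d}\lambda_1(v)$.*

*Proof.* Let $X$ be a finite component meeting $[0,1]^d$, and let $\Delta$ be its diameter. Let $D$ be a large constant.

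*The case $\Delta>Dv$.* Let $\Gamma$ be the boundary of the unbounded component of $\mathbb R^d\setminus X^{v/2}$. It is connected by the unicoherence of $\mathbb R^d$, has diameter at least $\Delta$, and has distance at least $v/2$ from $\xi$. Consider the grid of cubes with diameter $v/4$. Those meeting $\Gamma$ form a connected family of $j\ge D$ empty cubes within distance $Cjv$ of the origin. There are at most $C^j$ such families. Each is empty with probability at most $e^{-cjv^d}$ by (7). The sum over $j\ge D$ is negligible in both (a) and (b) if $D$ is large.

Two infinite components would in the same way produce an unbounded connected set at distance at least $v/2$ from $\xi$. The same count shows that this has probability zero for large $v$.

*The case $\Delta\le Dv$.* Choose $x,y\in X$ and a unit vector $e$ with $y-x=\Delta e$. Then $X$ lies in the slab $\{z:0\le(z-x)\cdot e\le\Delta\}$. The outer open half-balls of radius $v$ at $x$ and at $y$ contain no point of $\xi$. Next choose a unit vector $e'\perp e$ and a point $w\in X$ maximizing $w\cdot e'$. The part of $\{z\in B_v(w):(z-w)\cdot e'>0\}$ inside the slab is also empty.

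These three disjoint convex sets have total volume at least $|B_v|+cv^{d-1}\min(\Delta,v)$. Replacing them by the grid cubes of side $\eta v$ that they contain loses volume at most $C\eta v^d$. For fixed $\eta$, the number of possible families of cubes is bounded in $v$. Now apply (7) and Lemma 6(a) to each family, with $\eta$ small. This proves (a). It also proves (b), because $\lambda_1(v)\ge\rho e^{-\sigma|B_v|}$. ∎

*Proof of Theorem 1.* Let $\sigma<\infty$. Since $\lambda_1$ is positive and continuous and tends to zero, for large $n$ we can choose $u_n\to\infty$ with $|B_n|\lambda_1(u_n)=1$. By (14), $\sigma\kappa_du_n^d\sim d\log n$, and $|B_n|\lambda_1(v)\to e^{-x}$ if $\sigma\kappa_d(v^d-u_n^d)=x$. Proposition 8 gives (b), and with it the lower bound in (a). The upper bound for $R_n$, also when $\sigma=\infty$, follows by summing Lemma 9(a) over the unit cubes that meet $B_n$. ∎

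## 5. Proofs of Theorems 2 and 3

Throughout this section we assume (1) and write $\delta:=v^{1-d}$. List the multi-indices as $\beta_1=0,\beta_2,\dots$ in order of nondecreasing degree, and put
$$a_j:=\max\{\alpha-d(d+2|\beta_j|),\,-1\},\qquad\gamma_m:=\sum_{j=2}^ma_j.$$
The sequence $(a_j)$ is nonincreasing. Let $\mathcal M$ be the set of $m$ that maximize $\gamma_m$.

If $\alpha<d(d+2)$, then $\mathcal M=\{1\}$ and we put $\gamma:=0$. Otherwise the maximum is the number $\gamma$ of Theorem 3. In that case $\mathcal M=\{N_\ell\}$ if $\alpha>d(d+2\ell)$, and $\mathcal M=\{N_{\ell-1},\dots,N_\ell\}$ if $\alpha=d(d+2\ell)$.

**Proposition 10.** *As $v\to\infty$, the following hold.*

*(a) We have $\lambda(v)\le Cv^\gamma\lambda_1(v)$ and $\lambda(v)-\sum_{m\in\mathcal M}\lambda_m(v)=o(v^\gamma\lambda_1(v))$.*

*(b) For $a\ge1$, the finite components of diameter greater than $a\delta$ have intensity at most $(Ce^{-ca}+o(1))\,v^\gamma\lambda_1(v)$.*

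*(c) Under the assumptions of Theorem 3, $\lambda_m(v)\ge cv^\gamma\lambda_1(v)$ for all $m\in\mathcal M$.*

*Proof.* If $0\in X$ and $\operatorname{diam}X\le v$, then $|X^v\setminus B_v|\ge cv^{d-1}\operatorname{diam}X$. So (7) gives
$$Q(X^v)\le Q(B_v)\exp(-cv^{d-1}\operatorname{diam}X).\tag{16}$$

*Step 1: diameter at most $1$.* For $U\subset B_{2v}$, equip $\mathcal H$ with the inner product $\langle\cdot,(1-T_U)^{-1}\cdot\rangle$. Write $\|\cdot\|_U$ for the induced norms on $\mathcal H$ and its exterior powers. For $X=\{0,x_2,\dots,x_m\}$,
$$\det L_U[X]=\|e_0\wedge(e_{x_2}-e_0)\wedge\dots\wedge(e_{x_m}-e_0)\|_U^2.\tag{17}$$

Let $p:=\lceil\alpha\rceil$ and $N:=N_p$. Then $a_N=-1$, and so $\gamma_N<\gamma$. For $|y|\le1/\delta$, Taylor expansion on $\{|k|\le1\}$ gives
$$\delta^{d/2}(e_{\delta y}-e_0)=\sum_{j=2}^Ny^{\beta_j}b_j+r_y,\qquad b_j(k):=\delta^{d/2+|\beta_j|}\sqrt{f(k)}\,\frac{(-ik)^{\beta_j}}{\beta_j!}\mathbf 1\{|k|\le1\},\tag{18}$$
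with $|r_y(k)|\le2\delta^{d/2}\sqrt{f(k)}\min(1,|k|^{p+1})$. From (11) we get
$$\|b_j\|_U^2\le C\delta^{d+2|\beta_j|}\big(v^{\alpha-d-2|\beta_j|}+\log v\big)\le Cv^{a_j},\qquad\|r_y\|_U^2\le C\delta^d\le Cv^{-1}.\tag{19}$$

Let $1\le t\le1/\delta$ and $x_i=\delta y_i$ with $|y_i|\le t$. Insert (18) into (17) and expand. There are at most $N^m$ terms, and a nonzero term contains each $b_j$ at most once. In particular it contains at least $m-N$ remainders. Since $(a_j)$ is nonincreasing and $a_j\ge-1$,
$$\delta^{d(m-1)}\det L_U[X]\le C^mt^{C}L_U(0,0)\,v^{\gamma_{\min(m,N)}}\,\delta^{d(m-N)_+},$$
where $C$ does not depend on $m$.

Take $U=X^v\subset B_{v+t\delta}$. Applying Lemma 7 $\lceil t\rceil$ times gives $L_U(0,0)\le e^{o(1)t}L_{B_v}(0,0)$. Now integrate in (9), using (16) and $t\delta\le1$. We find that the components with $m$ points and diameter in $(t\delta/2,t\delta]$ have intensity at most
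$$\frac{C^m}{m!}\,t^Ce^{-ct}\,v^{\gamma_{\min(m,N)}}\lambda_1(v).\tag{20}$$
For $t=1$, the same bound holds for all diameters in $[0,\delta]$.

*Step 2: diameter greater than $1$.* We claim that
$$\log\det(1+L_{B_{2v}}|_{B_\Delta})\le C(\Delta^d+\sqrt v),\qquad1\le\Delta\le v.\tag{21}$$
Let $P_s$ be the Fourier multiplier with symbol $\mathbf 1\{|k|\le1/s\}$. By (11),
$$L_{B_{2v}}\le CK+C\sum_ss^\alpha P_s,$$
where $s$ runs through the powers of two in $[1,v]$. The function $\log\det(1+\cdot)$ is increasing and subadditive on positive trace class operators. The term $CK$ contributes at most $C\Delta^d$.

On a cube of side $s$, the eigenvalues $\mu_i$ of $P_s$ do not depend on $s$. They decay faster than any power, since the kernel is smooth. With $\vartheta:=\min(1,1/(2\alpha))$ we therefore have
$$\sum_i\log(1+Cs^\alpha\mu_i)\le C\sum_i(s^\alpha\mu_i)^\vartheta\le C\sqrt s.$$
Cover $B_\Delta$ by at most $C(1+\Delta/s)^d$ disjoint cubes of side $s$. By Fischer's inequality, the term with index $s$ contributes at most $C(1+\Delta/s)^d\sqrt s$. Summing over $s$ proves (21).

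If $0\in X$ and $\operatorname{diam}X\le v$, Fischer's inequality also gives
$$\det L_{X^v}[X]\le L_{B_{2v}}(0,0)\det L_{B_{2v}}[X\setminus\{0\}].$$
Combine this with (9), (16), (21) and the Fredholm expansion. The finite components with diameter in $(\Delta/2,\Delta]$ then have intensity at most
$$Cv^\alpha Q(B_v)\exp\big(-cv^{d-1}\Delta+C\Delta^d+C\sqrt v\big).$$
For a small fixed $\varepsilon>0$, the sum over dyadic $\Delta\in[1,2\varepsilon v]$ is $o(\lambda_1(v))$. For large $v$, a unit cube meets at most one component. So Lemma 9(b) shows that diameters above $\varepsilon v$ also contribute $o(\lambda_1(v))$. Summing (20) over $m$ and over dyadic ranges of $t$ now proves (a) and (b).

*Step 3: the lower bound.* By (2), $f\ge1/2$ on some ball $B_{k_0}$. Choose a smooth function $\chi$ supported in $B_1$ and equal to $1$ on $B_{1/2}$. Put
$$\psi_j(x):=x^{\beta_j}\chi(x/v),\qquad q_j:=\mathbf 1_{B_{k_0}}\hat\psi_j/\sqrt f\in\mathcal H,\qquad\varphi_j(x):=\langle e_x,q_j\rangle.$$
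Since $\hat\psi_j$ is a rescaled Schwartz function, $\varphi_j-\psi_j$ is smaller than any power of $1/v$, both in $L^2$ and in $L^\infty$. Hence (2) and (4) give
$$\langle q_j,(1-T_{B_v})q_j\rangle\le Cv^{d+2|\beta_j|-\alpha}.$$
The Cauchy–Schwarz inequality in the exterior power, followed by Hadamard's inequality, gives
$$|\det(\varphi_j(x_i))_{i,j\le m}|^2\le\det L_{B_v}[X]\prod_{j\le m}\langle q_j,(1-T_{B_v})q_j\rangle.$$
Also $L_{B_v}(0,0)\le Cv^{\alpha-d}$ by (11), because $\alpha>d$.

Let $V_m(y):=\det(y_i^{\beta_j})_{i,j\le m}$ with $y_1=0$. For $m\in\mathcal M$ we conclude, uniformly for bounded $y$, that
$$\delta^{d(m-1)}\det L_{B_v}[\delta y]\ge c\,v^\gamma L_{B_v}(0,0)\big(V_m(y)^2-o(1)\big).\tag{22}$$
The polynomial $V_m$ is not identically zero, since distinct monomials are linearly independent. For $X=\delta y$ with all $|y_i|\le1$, Lemma 7 gives $Q(X^v)\ge cQ(B_v)$ and $L_{X^v}\ge L_{B_v}$. Inserting these bounds into (9) proves (c). ∎

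*Proof of Theorem 2.* Let $v_n:=u_n$. Fix $x\in\mathbb R$ and define $v$ by $\sigma\kappa_d(v^d-v_n^d)=x$. By Proposition 10(a) and Lemma 9(b), with high probability every finite component of $G_v$ meeting $B_{2n}$ is an island whose size lies in $\mathcal M$. By the Poisson limit, with high probability these islands have mutual distances above $\sqrt n$, satisfy $g(X)<2v$, and have distance more than $1$ from $\partial B_n$.

On this event, the point of $\xi\setminus X$ closest to any such island $X\subset B_n$ belongs to an infinite component of $G_v$. Consequently, for every $v'\ge v$, the finite components of $G_{v'}$ meeting $B_n$ are exactly the islands $X\subset B_n$ with $g(X)>v'$.

At level $v$ there is at least one such island with probability tending to $1-\exp(-e^{-x})$. Distinct pairs of points almost surely have distinct distances. Letting $x\to-\infty$, we see that with high probability
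$$X_n\text{ is the island in }B_n\text{ that maximizes }g,\qquad R_n=g(X_n),\qquad\#X_n\in\mathcal M.\tag{23}$$
On this event, $R_n=M_n$ if and only if $\#X_n=1$. Since $\mathcal M=\{1\}$, the theorem follows. ∎

*Proof of Theorem 3.* Let $m\in\mathcal M$, and let $X=\delta y$ with $y_1=0$ and $y$ in a bounded set. Let $v'\ge v$ with $v'^d-v^d$ bounded. The set $X^{v'}$ is star-shaped about $0$, with radial function $v'+\delta\max_i(y_i\cdot\theta)+O(\delta^2/v)$. Hence
$$|X^{v'}\setminus B_v|=\kappa_d(v'^d-v^d)+\int_{S^{d-1}}\max_i\,(y_i\cdot\theta)\,d\theta+o(1).\tag{24}$$
By Lemma 7, changing $v$ to $v'$ multiplies the integrand in (9) by $e^{-\sigma\kappa_d(v'^d-v^d)}+o(1)$, uniformly for bounded $y$. By Proposition 10(b) and (c), large $y$ contribute an arbitrarily small fraction at both radii. Therefore
$$\frac{\lambda_m(v')}{\lambda_m(v)}\to e^{-x}\quad(m\in\mathcal M),\qquad\frac{\lambda(v')}{\lambda(v)}\to e^{-x},\qquad\text{if }\sigma\kappa_d(v'^d-v^d)\to x.\tag{25}$$
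For $v'<v$, exchange the two radii.

(a) Proposition 10 gives $\lambda(v)\asymp v^\gamma\lambda_1(v)$. Let
$$v_n:=\inf\{v\ge1:|B_n|\lambda(v)\le1\}.$$
Then $v_n\to\infty$. By (25) we have $|B_n|\lambda(v_n)\to1$, and by (14) we have $\sigma\kappa_dv_n^d\sim d\log n$. Proposition 8, Proposition 10(a) and (25) give $\Psi_n[v_n]\to\Pi$. The argument for (23) now applies without change, and (23) yields the Gumbel law.

(b) The size of $X_n$ is given by (23). For the shape, insert (18) into (17) with $m=N_\ell$ and $U=B_v$. The terms that use exactly $b_2,\dots,b_m$ add up to
$$V_m(y)\,e_0\wedge b_2\wedge\dots\wedge b_m.$$
Every other nonzero term replaces at least one of these vectors by one of higher degree or by a remainder. By (19), its squared norm is $o(v^\gamma L_{B_v}(0,0))$. Thus, uniformly for bounded $y$,
$$\delta^{d(m-1)}\det L_{B_v}[\delta y]=v^\gamma L_{B_v}(0,0)\big(c_vV_m(y)^2+o(1)\big).$$
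The constant $c_v$ is bounded above by (19) and bounded away from zero by (22).

Together with (9), (24), Lemma 7 and Proposition 10(b), this shows that the normalized intensity measure of $y$ converges in total variation to (3). The limit is the same at every level $x$. By Proposition 8, the process $\Psi_n[v_n]$, marked by the rescaled shapes, converges to $\Pi$ with independent marks of law (3). Now apply (23).

(c) By Proposition 10, every subsequence has a further subsequence along which $\lambda_m(v_n)/\lambda(v_n)\to p_m>0$ for all $m\in\mathcal M$, with $\sum_{m\in\mathcal M}p_m=1$. By (25) and Proposition 8, the sizes become independent marks with law $(p_m)$. So (23) gives $\mathbb P(\#X_n=m)\to p_m$ along this subsequence.

(d) We have $\lambda_1(v_n)/\lambda_1(u_n)\asymp v_n^{-\gamma}$. By (14),
$$\sigma\kappa_d(v_n^d-u_n^d)=(\gamma+o(1))\log v_n=(\gamma/d+o(1))\log\log n.$$
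Both $R_n^d-v_n^d$ and $M_n^d-u_n^d$ are tight, which proves the first claim. If $\alpha>d(d+2)$, then $\gamma>0$, and so $\mathbb P(R_n=M_n)\to0$. If $\alpha=d(d+2)$, apply (c) with $m=1$ and $m=2$. ∎

## 6. Proof of Theorem 4

Translating $f$ conjugates $K$ by a phase and does not change $\xi$. So we may assume that $f=1$ on $B_{k_0}$. Put $H(r):=-\log Q(B_r)$.

The ball $B_r$ and the support of $f$ lie in slabs orthogonal to the first axis. Hence $\|K_{B_r}\|$ is at most the top eigenvalue of a one-dimensional sine kernel on $[-r,r]$. Fuchs [1] proved that the top eigenvalue of $\sin(s(x-y))/(\pi(x-y))$ on $[-1,1]$ is $1-e^{-(2+o(1))s}$ as $s\to\infty$. Thus $\|K_{B_r}\|\le1-e^{-Cr}$ for $r\ge1$. Since $-\log(1-\mu)\le\mu(1-\log(1-\mu))$ on $[0,1)$, we get
$$L_{B_r}(0,0)\le\rho e^{Cr},\qquad H(r)\le Cr^{d+1}.$$
By Lemma 6(b), $H$ is a convex function of $r^d$ that vanishes at $0$. Therefore
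$$(1+\eta)H(r)\le H((1+\eta)r)\le H(r)+C\eta r^{d+1},\qquad0\le\eta\le1.\tag{26}$$

**Lemma 11.** *There is $c>0$ such that, for every $\varepsilon\in(0,1/8]$, all sufficiently large $r$ and all $U\supset B_r$,*
$$\log\frac{Q(U\setminus B_{\varepsilon r})}{Q(U)}\ge\frac{c\,r^{d+1}}{\log^d(1/\varepsilon)}.$$

*Proof.* Let $J:=\lfloor k_0r/8\rfloor$ and
$$\chi(x):=\Big(\frac{\sin(8|x|/r)}{8|x|/r}\Big)^J.$$
Then $\chi\ge2^{-J}$ on $B_{\varepsilon r}$, and $|\chi(x)|\le(8|x|/r)^{-J}$ for $x\ne0$.

Let $P$ be a polynomial of degree at most $q$, where $q\ge1$, and let $A$ be the average of $|P|^2$ over $B_{\varepsilon r}$. The inequalities of Markov and Chebyshev for polynomials give
$$|P(x)|^2\le\big(C_0|x|/(\varepsilon r)\big)^{2q}A,\qquad|x|\ge\varepsilon r,$$
with $C_0=C_0(d)\ge1$. Choose $q:=\lfloor J\log2/\log(C_0/\varepsilon)\rfloor$, so that $q\le J/3$. Then $\varphi:=P\chi$ satisfies
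$$\int_{B_{\varepsilon r}}|\varphi|^2\ge4^{-J}|B_{\varepsilon r}|A,\qquad\int_{B_r^c}|\varphi|^2\le Cr^d16^{-J}A.$$

By the Paley–Wiener theorem, $h:=\hat\varphi$ is supported in $B_{k_0}$, where $f=1$. So for large $r$, (4) gives
$$\langle h,T_{B_{\varepsilon r}}h\rangle\ge2^J\langle h,(1-T_U)h\rangle$$
on a space of dimension $N_q\ge q^d/d!$. By the min-max principle, $L_U|_{B_{\varepsilon r}}$ has at least $N_q$ eigenvalues that are at least $2^J$. The lemma follows from (6). ∎

*Proof of Theorem 4.* Choose $r=r_n$ with $H(r)=d\log n$. Then $r\to\infty$, and $r=O((\log n)^{1/d})$ by (7). For every fixed $\varepsilon\in(0,1/8]$, (26) gives
$$|B_n|\,\lambda_1((1+\varepsilon)r)\le Ce^{Cr}n^{-d\varepsilon}\to0.$$
Hence $M_n\le(1+\varepsilon)r$ with high probability.

Let $U:=B_{(1+3\varepsilon)r}$ and $S:=U\setminus B_{\varepsilon r}$. By (26) and Lemma 11,
$$Q(S)\ge n^{-d}\exp\Big(\Big(\frac c{\log^d(1/\varepsilon)}-C\varepsilon\Big)r^{d+1}\Big).$$
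Fix $\varepsilon$ so small that the coefficient of $r^{d+1}$ is positive.

Place $I\asymp(n/r)^d$ disjoint translates of $U$ in $B_n$. DPPs are negatively associated [6, Theorem 3.7]: increasing events that depend on disjoint sets are negatively correlated. So the probability that all the corresponding translates of $S$ are occupied is at most $(1-Q(S))^I$, which tends to zero. On the other hand, $IQ(U)\to0$ by (26).

With high probability, therefore, some translate of $S$ is empty and surrounds a point of $\xi$. The component of this point in $G_{(1+2\varepsilon)r}$ is finite. Thus $R_n\ge(1+2\varepsilon)r$, and the theorem follows. ∎
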